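# Minimax Analysis for Averages of the Inverse in Nonparametric Invertible Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-Lipschitz regression function and its inverse are equally hard to estimate in $L^2$. We ask whether the same is true of their averages. The mean of the function can be estimated at the rate $n^{-1/2}$ under a known design. We prove that, for bi-Lipschitz bijections of a $d$-dimensional cube, the minimax rate for the mean of the inverse is $n^{-1/(d+1)}$. We then determine the rate for smooth averages of the inverse at every Hölder smoothness $s\ge1$, with no logarithmic gap. It has exactly $d$ phases, and it is parametric if and only if $s\ge 1+d/4$. The lower bound hides the handedness of small deformations. In the bi-Lipschitz case, the upper bound is attained by an interpolant that reverses orientation on about half of the cube, and whose preimages are counted with signs.

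## 1 Introduction

### 1.1 Background

Invertible functions are learned from data in calibration (Osborne, 1991) and in normalizing flows (Rezende and Mohamed, 2015). Okuno and Imaizumi (2024) gave a minimax analysis for bi-Lipschitz bijections $f$ of a square. Up to logarithms, they obtained the $L^2$-error $n^{-1/4}$ for $f$, and also for $f^{-1}$ when the bi-Lipschitz constant is at most $2^{1/4}$. Often, however, only an average of the inverse is wanted. For example, a flow generates the sample $f^{-1}(U)$ from a uniform variable $U$, and its moments are averages of the inverse. One may hope that averaging restores the parametric rate.

For $d=1$ this hope is justified. An increasing bijection of $[-1,1]$ satisfies $\int f^{-1}=-\int f$, so the mean of the inverse is a linear functional.

For $d\ge2$, derivatives appear. If $d=2$ and $f(x)=x+v(x)$ with $v=0$ on the boundary, then

$$\int (f^{-1})_1=-\int v_1-\int v_1\,\partial_2v_2 .$$

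In general the expression has degree $d$ and contains $d-1$ derivatives. Over the bi-Lipschitz class, these derivatives cannot be estimated with uniform consistency. Plugging in an $L^2$-optimal estimator of the inverse gives the bound $n^{-1/(d+2)}$. To our knowledge, the minimax rate has not been studied.

The closest statistical work concerns integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). The rates there have one elbow, determined by the quadratic term. For general functionals of first derivatives, they degenerate at Lipschitz smoothness. Liu, Chang and Hu (2026) found slow rates for linear functionals in the Darcy inverse problem, caused by a critical point of the potential. No such degeneracy is present here, since the maps may be arbitrarily close to isometries. On the analytic side, we use the classical cancellation in Jacobian determinants (Ball, 1977; Brezis and Nguyen, 2011).

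### 1.2 Problem Setting

Let $I=[-1,1]$, $d\ge2$ and $L>1$. Let $\mathcal F^1$ be the set of bijections $f:I^d\to I^d$ with

$$L^{-1}|x-x'|\le|f(x)-f(x')|\le L|x-x'|\qquad(x,x'\in I^d).$$

No boundary values are prescribed. For $s>1$, let $\mathcal F^s=\{f\in\mathcal F^1:\max_j\|f_j\|_{C^s}\le L\}$. We observe independent pairs

$$Y_i=f(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N_d(0,\sigma^2I_d),\qquad i=1,\dots,n,$$

where $f\in\mathcal F^s$ and $\sigma>0$. The covariate $X_i$ is independent of $\varepsilon_i$ and has a density $p$ on $I^d$ with $0<p_-\le p\le p_+<\infty$.

### 1.3 Analysis Framework with Inverse Averages

For $\Phi\in C^\infty(\mathbb R^d\times\mathbb R^d)$, define the *inverse average* and its minimax risk by

$$T_\Phi(f)=\int_{I^d}\Phi(f^{-1}(y),y)\,dy,\qquad \mathsf R_n=\inf_{\bar T}\sup_{f\in\mathcal F^s}\big(\mathbb E|\bar T-T_\Phi(f)|^2\big)^{1/2}.$$

The infimum is over all estimators. We may take $\Phi$ to be supported in $(-2,2)^{2d}$. We call $\Phi$ *nondegenerate* if $\nabla_x\Phi(x_0,x_0)\neq0$ for some $x_0\in I^d$. This covers every nonzero smooth linear functional $\int w\,(f^{-1})_j$, and every $\int\chi\circ f^{-1}$ with $\chi$ smooth and nonconstant on $I^d$.

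### 1.4 Approach and Results

For $k=1,\dots,d$, put

$$\alpha_k=k(s-1)+1,\qquad \beta_k=2ks+(k-1)d,\qquad r_k=\frac{k\alpha_k}{\beta_k},\qquad \rho=\min_{1\le k\le d}r_k .$$

Our two main results, a lower and an upper bound, show that for every nondegenerate $\Phi$ and every $s\ge1$,

$$\boxed{\ \mathsf R_n\asymp n^{-\rho}.\ }$$

For $s=1$, this is $n^{-1/(d+1)}$. In the planar setting of Okuno and Imaizumi, the mean of the inverse therefore has the rate $n^{-1/3}$, strictly between $n^{-1/4}$ and $n^{-1/2}$.

As $s$ increases, the exponent passes through all of $r_d,r_{d-1},\dots,r_1=1/2$. For example, when $d=3$:

| Smoothness | $1\le s\le\frac{3+\sqrt{41}}8$ | $\frac{3+\sqrt{41}}8\le s\le\frac74$ | $s\ge\frac74$ |
|---|---|---|---|
| $\rho$ | $\frac{3s-2}{2s+2}$ | $\frac{4s-2}{4s+3}$ | $\frac12$ |

The $k$th phase comes from small deformations of $k$ coordinates. Right-handed and left-handed deformations give different inverse averages, but after a random rotation they have the same moments of every order below $k$. For the upper bound, we write $T_\Phi$ as an integral over the graph of $f$. This integral remains stable for estimators that are far from invertible.

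### 1.5 Symbols and Notations

Let $[d]=\{1,\dots,d\}$ and $m=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ is the maximum of the sup-norms of the partial derivatives of order at most $m$ and the $(s-m)$-Hölder constants of those of order $m$. The adjugate of a matrix $A$ is $\operatorname{adj}A$. A *facet* is a set $\{x\in I^d:x_j=1\}$ or $\{x\in I^d:x_j=-1\}$.

For $1/h\in\mathbb N$, the grid of mesh $h$ is $h\mathbb Z^d\cap I^d$. Its node $a$ carries the hat function $\varphi_a(x)=\prod_j(1-|x_j-a_j|/h)_+$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,s,L,\sigma,p_\pm,\Phi$. Throughout, $n$ is sufficiently large.

### 1.6 Organization

Section 2 gives the representation of inverse averages. Sections 3 and 4 state the bounds and describe the constructions. The proofs are in the Appendix.

## 2 Signed Level-Set Representation

Okuno and Imaizumi describe $f^{-1}(y)$ as the unique intersection of the level-sets $L_{f_j}(y_j)=\{x:f_j(x)=y_j\}$. For a general Lipschitz map $g:I^d\to\mathbb R^d$, we keep all the intersections and give each a sign. By the area formula,

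$$\int_{\mathbb R^d}\ \sum_{x\in\bigcap_jL_{g_j}(y_j)}\operatorname{sgn}(\det Dg(x))\,\Phi(x,y)\,dy=\int_{I^d}\Phi(x,g(x))\det Dg(x)\,dx.\tag{1}$$

Let $\Gamma_g(x)=(x,g(x))$. For a smooth $d$-form $\omega$ on $\mathbb R^{2d}$, define

$$S_\omega(g)=\int_{I^d}\Gamma_g^*\omega .$$

With $dy=dy_1\wedge\dots\wedge dy_d$, the quantity (1) is $S_{\Phi\,dy}(g)$. A homeomorphism has constant local degree, so for $f\in\mathcal F^1$ the Jacobian has a constant sign $\operatorname{sgn}(f)$ almost everywhere. Hence $T_\Phi(f)=\operatorname{sgn}(f)S_{\Phi\,dy}(f)$.

### 2.1 Properties of the Representation

Write $\iota_j$ for contraction with $\partial/\partial y_j$. The first property is the classical first-variation formula, in which the perturbation is not differentiated.

**Lemma 1.** For Lipschitz $g,v:I^d\to\mathbb R^d$,

$$\frac{d}{d\theta}S_\omega(g+\theta v)\Big|_{\theta=0}=\sum_{j=1}^d\Big\{\int_{I^d}v_j\,\Gamma_g^*(\iota_jd\omega)+\int_{\partial I^d}v_j\,\Gamma_g^*(\iota_j\omega)\Big\}.$$

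If $\omega=\Phi\,dy$ and $v=0$ on $\partial I^d$, this equals $-\int_{I^d}\nabla_x\Phi(x,g)\cdot\operatorname{adj}(Dg)\,v\,dx$.

An estimator need not map the boundary to itself, although $f$ does. The second property uses this information about $f$ to remove the most variable boundary term.

**Lemma 2.** There is a smooth compactly supported $d$-form $\omega_\Phi$, depending only on $\Phi$ and $L$, such that:

1. $T_\Phi(f)=\operatorname{sgn}(f)S_{\omega_\Phi}(f)$ for all $f\in\mathcal F^1$.
2. The coefficient of $dy_1\wedge\dots\wedge dy_d$ in $\omega_\Phi$ vanishes whenever $x\in\partial I^d$.

## 3 Lower Bound Analysis

### 3.1 Minimax Lower Bound for Inverse Averages

**Theorem 3.** Let $s\ge1$ and let $\Phi$ be nondegenerate. Then $\mathsf R_n\gtrsim n^{-\rho}$.

The bound holds with $p$ and $\sigma$ known, and for every $L>1$. Its proof uses only smooth maps that equal the identity near the boundary.

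### 3.2 Proof Outline: Construction of Right- and Left-Handed Priors

We use two priors with matching moments, as do Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our cell size is the multivariate analogue of the bandwidth for even $L_k$-norms in the former paper.

Let $k$ be the smallest index with $r_k=\rho$. After relabeling the coordinates and possibly changing the sign of $\Phi$, we have $\partial_{x_1}\Phi(x,x)\ge c_0>0$ on a cube $K$ in the interior of $I^d$. Set

$$h=n^{-k/\beta_k},\qquad\delta=c_1h^s,$$

with a small constant $c_1\in(0,1)$. Place $\asymp h^{-d}$ disjoint cells $x_c+h[0,1)^d$ in $K$. Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $b\ge0$, and let

$$\psi(z)=b(z)\,(1,z_2,\dots,z_k)^\top\in\mathbb R^k .$$

Identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^d$. For a family $\mathbf O=(O_c)$ of orthogonal $k\times k$ matrices, define

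$$f_{\mathbf O}(x)=x+\delta\sum_cO_c\,\psi\Big(\frac{x-x_c}h\Big).$$

The perturbation has Lipschitz constant and $C^s$-norm $O(c_1)$. For small $c_1$, the map $f_{\mathbf O}$ is therefore an $L$-bi-Lipschitz bijection of $\mathbb R^d$. It fixes every point outside $K$, and so belongs to $\mathcal F^s$.

Let $\pi_\pm$ be the Haar probability measure on $O(k)$ conditioned on $\det O=\pm1$. Under the prior $\pm$, the matrices $O_c$ are independent with law $\pi_\pm$. Let $\mathbb P_\pm$ be the resulting law of the data.

**Proposition 4.** For fixed small $c_1$, the gap $D_n=\mathbb E_-T_\Phi(f_{\mathbf O})-\mathbb E_+T_\Phi(f_{\mathbf O})$ satisfies $D_n\asymp n^{-\rho}$. Moreover, $\operatorname{Var}_\pm T_\Phi(f_{\mathbf O})=o(D_n^2)$.

**Proposition 5.** If $c_1$ is small enough, then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$.

Fewer than $k$ vectors in $\mathbb R^k$ have no handedness, so a cell with fewer than $k$ observations carries no information about the prior. This makes the construction work even when most cells are empty.

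## 4 Upper Bound Analysis

### 4.1 Minimax Upper Bound for Inverse Averages

**Theorem 6.** For every $s\ge1$ and every smooth $\Phi$, there is an estimator $\hat T$ with

$$\sup_{f\in\mathcal F^s}\mathbb E|\hat T-T_\Phi(f)|^2\lesssim n^{-2\rho}.$$

For $s=1$, it requires knowledge of neither $p$ nor $\sigma$. For $s>1$ it uses $\sigma$, and it uses $p$ only if $s\le d/2$.

**Corollary 7.** For nondegenerate $\Phi$, we have $\mathsf R_n\asymp n^{-\rho}$. There are thresholds

$$1=s_d<s_{d-1}<\dots<s_1=1+d/4<s_0=\infty$$

such that $\rho=r_k$ for $s_k\le s\le s_{k-1}$. In particular, $\rho=1/(d+1)$ at $s=1$, and $\rho=1/2$ if and only if $s\ge1+d/4$.

Both estimators below are finally clipped to $[-2^d\|\Phi\|_\infty,2^d\|\Phi\|_\infty]$. Events of probability $O(1/n)$ can thus be ignored.

### 4.2 Estimator for Bi-Lipschitz Functions

Take the grid of mesh $h=1/\lceil n^{1/(d+1)}\rceil$. Let $\hat y_a$ be the mean of the responses with $X_i\in a+[-h/2,h/2)^d$, or zero if there are none. Define

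$$\hat f=\sum_a\varphi_a\hat y_a,\qquad \hat T=\operatorname{sgn}\big(S_{\omega_1}(\hat f)\big)\,S_{\omega_\Phi}(\hat f),\tag{2}$$

where $\omega_1$ is the form of Lemma 2 for a function equal to $1$ on $I^{2d}$.

This is an undersmoothed plug-in estimator, a device studied by Goldstein and Messer (1992). Here the noise in $\hat f$ has order $h^{1/2}$, and the noise in $D\hat f$ diverges like $h^{-1/2}$. Nevertheless, the error of (2) has order $h$.

**Remark 8 (Twists).** Okuno and Imaizumi interpolate on a coarser grid and seek to avoid twisted cells. For $\hat f$, the expected fraction of the cube on which $\det D\hat f<0$ tends to $1/2$ (Appendix C.1). The spurious intersections of level-sets largely cancel in (1).

### 4.3 Estimator for Smoother Functions

Let $s>1$. Split the sample into blocks $0,1,\dots,d$ of size $n'=\lfloor n/(d+1)\rfloor$.

**(i) Pilot and alignment.** From block $0$, compute local averages $\tilde f$ on cubes of side $\asymp n^{-1/(d+2)}$, clipped to $I^d$. Binomial and Gaussian tail bounds give

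$$\|\tilde f-f\|_\infty\le n^{-1/(d+3)}\tag{3}$$

with probability at least $1-1/n$. We condition on block $0$ and assume (3). For differentiable maps, the "coherent rotation" of Okuno and Imaizumi can be taken to be a symmetry of the cube.

**Lemma 9.** For $f\in\mathcal F^s$ with $s>1$, there is a signed permutation matrix $P$ such that $P^{-1}f$ preserves every facet, fixes every vertex, and has positive Jacobian.

Rounding $\tilde f$ at the vertices reveals $P$. If no such matrix fits, output zero. Replace $Y_i,f,\tilde f,\Phi(x,y)$ by $P^{-1}Y_i,P^{-1}f,P^{-1}\tilde f,\Phi(x,Py)$. We may then assume that $P$ is the identity.

**(ii) Reduction to products.** Let $M=\max(\lceil s\rceil,d+3)$. Expand $\Phi(x,y)=\sum_\nu\chi_\nu(x)\prod_jw_{\nu_j}(y_j)$ in the real Fourier basis of period $4$. The norms $\|\chi_\nu\|_{C^1}$ decay faster than any power of $|\nu|$, and $\prod_j\|w_{\nu_j}\|_{C^M}$ grows polynomially. We estimate the terms with $|\nu|\le n$ separately and add the results. The remaining terms contribute $O(1/n)$.

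By scaling and Minkowski's inequality, it suffices to obtain a bound that is uniform over

$$\Phi(x,y)=\chi(x)\prod_jw_j(y_j),\qquad \|\chi\|_{C^1}\le1,\quad\|w_j\|_{C^M}\le1 .$$

With $W_j(t)=\int_0^tw_j$ and $U_j=W_j\circ f_j$, we have

$$T_\Phi(f)=B(U_1,\dots,U_d),\qquad B(v_1,\dots,v_d):=\int_{I^d}\chi\,dv_1\wedge\dots\wedge dv_d .$$

Let $A_j$ be the affine function of $x_j$ that equals $W_j(\pm1)$ at $x_j=\pm1$. Then $u_j=U_j-A_j$ vanishes on those two facets, and $\|u_j\|_{C^s}\lesssim1$.

**(iii) Estimation of linear functionals.** We use a Taylor expansion with Hermite polynomials, as in Han, Jiao and Mukherjee (2020). Let $H_q$ be the polynomial with $\mathbb EH_q(t+\varepsilon)=t^q$ for $\varepsilon\sim N(0,\sigma^2)$. For $i$ in block $j$, define

$$Z_i=\sum_{q=0}^{M-1}\frac{W_j^{(q)}(\tilde f_j(X_i))}{q!}H_q\big(Y_{ij}-\tilde f_j(X_i)\big)-A_j(X_i),\qquad \mathcal U_j(G)=\frac1{n'}\sum_{i\in\text{block }j}\frac{G(X_i)Z_i}{p(X_i)} .$$

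By (3) and Taylor's theorem, $|\mathbb E[Z_i|X_i]-u_j(X_i)|\lesssim1/n$. Also $\mathbb E[Z_i^2|X_i]\lesssim1$. Thus $\mathcal U_1,\dots,\mathcal U_d$ are independent random linear functionals with

$$\mathbb E\Big|\mathcal U_j(G)-\int Gu_j\Big|^2\lesssim\frac{\|G\|_{L^2}^2}n .\tag{4}$$

Nothing else about them will be used. Appendix C.3 removes the dependence on $p$ when $s>d/2$.

**(iv) Multiscale truncation.** For a node $a$ of the grid of mesh $2^{-l}$, let $\Pi_a$ be the orthogonal projection in $L^2(I^d\cap\operatorname{supp}\varphi_a)$ onto polynomials of degree at most $m$. If $a_j=\pm1$, use only the polynomials that vanish on $\{x_j=a_j\}$. Put

$$Q_{j,l}u=\sum_a\varphi_a\Pi_au,\qquad \Delta_{j,l}=Q_{j,l}-Q_{j,l-1},\qquad Q_{j,-1}=0 .$$

Writing $\Delta_{j,l}(x,z)$ for the kernel of $\Delta_{j,l}$, define

$$U_{j,l}=\Delta_{j,l}u_j+\mathbf 1\{l=0\}A_j,\qquad \hat U_{j,l}(x)=\mathcal U_j(\Delta_{j,l}(x,\cdot))+\mathbf 1\{l=0\}A_j(x).$$

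For $\mathbf l\in\mathbb N_0^d$ and nonempty $J\subset[d]$, let $l_J=\sum_{j\in J}l_j$ and $l_J^*=\max_{j\in J}l_j$. Set

$$\mathsf b_J(\mathbf l)=2^{-l_J^*-(s-1)l_J},\qquad \mathsf q_J(\mathbf l)=n^{-|J|/2}\,2^{(s+d/2)l_J-dl_J^*/2}.$$

These measure the signal and the noise-to-signal ratio of the interaction among the coordinates in $J$. The estimator is

$$\hat T=\sum_{\mathbf l\in\Lambda}B(\hat U_{1,l_1},\dots,\hat U_{d,l_d}),\qquad\Lambda=\{\mathbf l:\mathsf q_J(\mathbf l)\le1\text{ for all nonempty }J\}.\tag{5}$$

The set $\Lambda$ is finite and is closed under decreasing any coordinate. Nonrectangular truncations of higher-order statistics were used by Robins, Li, Tchetgen and van der Vaart (2008).

## 5 Conclusions and Future Research Directions

We determined the minimax rate for smooth averages of the inverse in every dimension $d\ge2$ and at every smoothness $s\ge1$. Below $s=1+d/4$, no nonzero smooth linear functional of the inverse can be estimated at the parametric rate. The symmetry between a function and its inverse under $L^2$-loss therefore fails for averages.

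We have not settled the following questions.

1. For $1<s\le d/2$, which requires $d\ge3$, our estimator uses the design density. The rate for an unknown rough density may be different.
2. Probabilities $\mathbb P(f^{-1}(U)\in A)$ correspond to discontinuous $\Phi$ and are not covered.
3. Our estimators use $s$, and the cost of adaptation is unknown.

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 1

For smooth $g,v$, the identity is Cartan's formula followed by Stokes' theorem. For Lipschitz $g,v$, extend them to $\mathbb R^d$ and mollify. Under uniform convergence with bounded Lipschitz constants, all minors of the derivative converge weakly-$*$ in $L^\infty$ (Ball, 1977). This applies in the cube and on each facet.

We may therefore pass to the limit in the identity integrated over $\theta$. The integrand is continuous in $\theta$, which gives the claim. The same approximation proves Stokes' theorem for Lipschitz maps.

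For the last assertion, note that $\iota_jd(\Phi\,dy)=-\sum_i\partial_{x_i}\Phi\,dx_i\wedge\iota_jdy$ and $\Gamma_g^*(dx_i\wedge\iota_jdy)=\operatorname{adj}(Dg)_{ij}\,dx$. ∎

### A.2 Proof of Lemma 2

We follow the usual construction in the compactly supported Poincaré lemma. Fix $\kappa\in C_c^\infty((-\frac12,\frac12))$ with integral one. Starting from $\Phi_0=\Phi$, define

$$\Phi_j=\kappa(y_j)\int_{-1}^1\Phi_{j-1}\,dy_j,\qquad V_j=\int_{-1}^{y_j}(\Phi_{j-1}-\Phi_j)\,dy_j,\qquad\lambda=\sum_jV_j\,\iota_jdy .$$

Then $V_j=0$ when $y_j=\pm1$. Moreover, $d\lambda=(\Phi-\Phi_d)\,dy+d_x\lambda$, where every monomial of $d_x\lambda$ contains some $dx_i$.

Let $f\in\mathcal F^1$. By invariance of domain, $f(\partial I^d)=\partial I^d$. Hence the sets $\{x\in\partial I^d:f_i(x)=\pm1\}$ cover the boundary. Almost everywhere on such a set, the tangential differential of $f_i$ vanishes, so the terms $j\ne i$ of $\Gamma_f^*\lambda$ vanish. The term $j=i$ vanishes because $V_i=0$. By Stokes' theorem,

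$$S_{\Phi\,dy}(f)=S_{\Phi_d\,dy-d_x\lambda}(f).$$

If $\Phi_d(x,f(x))\neq0$, then $f(x)\in[-\frac12,\frac12]^d$, and so $\operatorname{dist}(x,\partial I^d)\ge1/(2L)$. Choose a smooth $\zeta(x)$ that vanishes on $\partial I^d$ and equals one at all points of $I^d$ at least this far from the boundary. Let $\omega_\Phi$ be $\zeta\Phi_d\,dy-d_x\lambda$, multiplied by a compactly supported cutoff equal to one on $I^{2d}$. ∎

### A.3 Proof of Lemma 9

The derivative $Df$ is continuous on $I^d$, and its singular values are at least $1/L$. It maps the tangent cone of the cube at $x$ into the tangent cone at $f(x)$. It is also onto: for $w$ in the latter cone, the bounded quotients $\{f^{-1}(f(x)+tw)-x\}/t$ have a limit point $v$ as $t\downarrow0$, and $Df(x)v=w$.

The largest linear subspace of the tangent cone has dimension $d-1$ exactly on the relatively open facets. So $f$ permutes these, and hence their closures. Two facets are disjoint exactly when they are opposite. The permutation thus respects opposite pairs and is induced by a signed permutation matrix $P$.

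The map $P^{-1}f$ preserves all intersections of facets, including edges and vertices. Its derivative at a vertex is therefore diagonal with positive entries. By continuity, its Jacobian is positive everywhere. ∎

### A.4 Proof of Corollary 7

The rate follows from Theorems 3 and 6. With $u=s-1$, direct expansion gives

$$\beta_k\beta_{k+1}(r_{k+1}-r_k)=2k(k+1)u(u+1)+d(k^2-k-1)u-d .$$

This convex quadratic in $u$ is negative at zero, so it has exactly one positive root $s_k-1$. For fixed $u>0$, it increases strictly in $k$. Hence $s_1>\dots>s_{d-1}>1$. For $k=1$ it equals $(4u-d)(u+1)$, so $s_1=1+d/4$.

If $s_k\le s\le s_{k-1}$, it follows that $r_1\ge\dots\ge r_k\le\dots\le r_d$. If $s<s_1$, then $r_2<r_1=1/2$. ∎

## Appendix B. Proofs for Lower Bound Analysis

### B.1 Proof of Proposition 4

Let $\gamma=\delta/h\le1$ and $A=(\partial_j\psi_i)_{i,j\le k}$. Let $G$ consist of the first $k$ components of $\nabla_x\Phi$. Apply Lemma 1 along the segment from the identity to $f_{\mathbf O}$, where the derivative is block triangular. This gives $T_\Phi(f_{\mathbf O})=T_\Phi(\mathrm{id})+\sum_ct_c(O_c)$, with

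$$t_c(O)=-\delta h^d\int_0^1\!\!\int_{[0,1]^d}G(x,x+\theta\delta O\psi)\cdot\operatorname{adj}(I_k+\theta\gamma OA)\,O\psi\;dz\,d\theta,\qquad x=x_c+hz .$$

Expand

$$\operatorname{adj}(I_k+\theta\gamma OA)\,O\psi=\sum_{j=0}^{k-1}(\theta\gamma)^jP_j(O,z),$$

where $P_j$ is a polynomial of degree at most $j+1$ in the entries of $O$.

**The top term.** Write $\psi=bw$ with $w=(1,z_2,\dots,z_k)^\top$. The columns of $A$ are $(\partial_1b)w$ and $(\partial_ib)w+be_i$ for $i\ge2$. Cramer's rule gives $\operatorname{adj}(A)\psi=b^ke_1$. Therefore

$$P_{k-1}=\operatorname{adj}(OA)\,O\psi=(\det O)\,b^ke_1 .$$

In this term, replacing $G$ by $G(x,x)$ changes the integrand by $O(\gamma^{k-1}\delta)$.

**The lower terms.** Every polynomial of degree below $k$ has the same mean under $\pi_+$ and $\pi_-$. Indeed, each of its monomials misses some row, and changing the sign of that row exchanges the two measures.

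For $j\le k-2$, expand $G$ in its second argument to degree $k-2-j$. The Taylor polynomial times $P_j$ has degree below $k$, so it does not contribute to the gap. The remainder contributes $O(\gamma^j\delta^{k-1-j})=O(\gamma^{k-1}h)$ to the integrand.

**Conclusion.** We obtain

$$\mathbb E_-t_c-\mathbb E_+t_c=\delta h^d\gamma^{k-1}\Big\{\frac2k\int\partial_{x_1}\Phi(x,x)\,b(z)^k\,dz+O(h)\Big\}.$$

Summing over the cells gives $D_n\asymp\delta\gamma^{k-1}\asymp h^{\alpha_k}=n^{-\rho}$.

Since $|t_c|\lesssim\delta h^d$, both variances are $O(\delta^2h^d)$. Their ratio to $D_n^2$ is $O(h^{d-2(k-1)(s-1)})$. This tends to zero if $k=1$. If $k\ge2$, minimality of $k$ gives $r_k<1/2$, which is equivalent to $2k(s-1)<d$. So the ratio again tends to zero. ∎

### B.2 Proof of Proposition 5

Condition on the design. The cells are then independent, and only the first $k$ coordinates of the responses depend on the prior.

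Consider a cell with $N$ design points $X_i=x_c+hz_i$. Put $w_i=(\delta/\sigma)\psi(z_i)$ and $\Sigma=\sum_iw_iw_i^\top$. Given $O$, the first $k$ coordinates $\xi_i$ of $(Y_i-X_i)/\sigma$ are independent with laws $N_k(Ow_i,I_k)$. Their likelihood ratio to the centered Gaussian law $\mathbb P_0$ is

$$\mathcal L_O=\exp\Big(\sum_i\xi_i\cdot Ow_i-\tfrac12\operatorname{tr}\Sigma\Big),\qquad\text{and}\qquad\mathbb E_0[\mathcal L_O\mathcal L_{O'}]=e^{\operatorname{tr}(O^\top O'\Sigma)} .$$

Let $\mathcal L_\pm=\int\mathcal L_O\,d\pi_\pm$, and let $\mathbb E_O$ denote the Haar mean on $O(k)$. Since $\mathcal L_+-\mathcal L_-=2\,\mathbb E_O[\det O\cdot\mathcal L_O]$,

$$\mathbb E_0(\mathcal L_+-\mathcal L_-)^2=4\,\mathbb E_O\big[\det O\cdot e^{\operatorname{tr}(O\Sigma)}\big].$$

By conjugation invariance, we may take $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_k)$ with $\mu_j\ge0$. Averaging over sign changes of the rows of $O$, the right side becomes

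$$4\,\mathbb E_O\Big[\det O\prod_j\sinh(\mu_jO_{jj})\Big]\le4\prod_j\sinh\mu_j\le4\,e^{\operatorname{tr}\Sigma}\det\Sigma .$$

Jensen's inequality and $\mathbb E_OO=0$ give $\mathcal L_++\mathcal L_-\ge2e^{-\operatorname{tr}\Sigma/2}$. The squared Hellinger distance in the cell therefore satisfies

$$\mathrm H_c^2=\mathbb E_0\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2\le2e^{3\operatorname{tr}\Sigma/2}\det\Sigma\le C\binom Nk\delta^{2k}e^{CN\delta^2}.$$

The last step uses the Cauchy–Binet formula.

Now $N\sim\mathrm{Bin}(n,q)$ with $q\le p_+h^d$. For $t\ge1$,

$$\mathbb E\Big[\binom Nkt^N\Big]=\binom nk(qt)^k\{1+q(t-1)\}^{n-k}\le(nqt)^ke^{nq(t-1)}.$$

Take $t=e^{C\delta^2}$ and note that $nh^d\delta^2=c_1^2h^{d/k}\le1$. This gives $\mathbb E\mathrm H_c^2\le C'c_1^{2k}h^d$, with $C'$ independent of $c_1$.

The squared Hellinger distance is subadditive over products, and the design has the same law under both priors. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le\sum_c\mathbb E\mathrm H_c^2\le C''c_1^{2k}$. ∎

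### B.3 Proof of Theorem 3

We apply the method of two fuzzy hypotheses (Tsybakov, 2009). Given an estimator $\bar T$, choose the prior whose mean of $T_\Phi$ is closer to $\bar T$. By Proposition 5, the two error probabilities sum to at least $3/4$.

An error forces either $|\bar T-T_\Phi|\ge D_n/4$ or $|T_\Phi-\mathbb E_\pm T_\Phi|\ge D_n/4$. Markov's inequality and Proposition 4 give

$$\tfrac34\le32D_n^{-2}\sup_{f\in\mathcal F^s}\mathbb E|\bar T-T_\Phi(f)|^2+o(1).$$

Since $D_n\asymp n^{-\rho}$, the theorem follows. ∎

## Appendix C. Proofs for Upper Bound Analysis

### C.1 Proof of Theorem 6 for $s=1$

Let $n_a$ be the number of responses averaged in $\hat y_a$. Since $nh^d\asymp1/h$, Chernoff's bound gives $n_a\asymp1/h$ for all $a$, outside an event of probability $O(1/n)$. Condition on such a design. Then

$$\hat y_a=\bar y_a+\tau_a\xi_a,\qquad|\bar y_a-f(a)|\lesssim h,\qquad\tau_a^2\asymp h,$$

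with independent standard Gaussian vectors $\xi_a$. Write $\omega=\omega_\Phi$ and $\bar f=\sum_a\varphi_a\bar y_a$.

**Step 1: Approximation.** We have $\|\bar f-f\|_\infty\lesssim h$ and $\|D\bar f\|_\infty\lesssim1$. Lemma 1, applied along the segment from $f$ to $\bar f$, gives $|S_\omega(\bar f)-S_\omega(f)|\lesssim h$.

**Step 2: Two moment bounds.** For $\theta\in[0,1]$, let $g=\bar f+\sqrt\theta\sum_a\varphi_a\tau_a\xi_a$. Let $\eta$ be a fixed smooth compactly supported form. Let $\Xi(x)$ be a coefficient of $\Gamma_g^*\eta$, in the cube or on a facet. Suppose that on $\{x\}\times\mathbb R^d$, each nonzero monomial of $\eta$ has at most $q$ factors $dy_i$. We claim that, uniformly in $\theta$ and almost every such $x$,

$$\mathbb E\,\Xi(x)^2\lesssim h^{-q},\qquad|\mathbb E\,\Xi(x)|\lesssim1.\tag{6}$$

Indeed, $\Xi(x)$ is a finite sum of terms $c(x,g(x))\prod_{i\in J}\partial_{k_i}g_i(x)$ with $J\subset[d]$ and $|J|\le q$. Here $c$ and its derivatives are bounded. The components $g_i$ are independent, and $\mathbb E(\partial_kg_i(x))^2\lesssim h^{-1}$. This proves the first bound.

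For the second, put

$$\mu_i=\mathbb E\,\partial_{k_i}g_i(x),\qquad \gamma_i=\operatorname{Cov}\big(g_i(x),\partial_{k_i}g_i(x)\big)=\theta\sum_a\tau_a^2\varphi_a(x)\partial_{k_i}\varphi_a(x).$$

Both are $O(1)$, the latter because $\tau_a^2\asymp h$. Gaussian integration by parts, one component at a time, gives

$$\mathbb E\Big[c(x,g(x))\prod_{i\in J}\partial_{k_i}g_i(x)\Big]=\mathbb E\Big[\Big\{\prod_{i\in J}(\mu_i+\gamma_i\partial_{y_i})c\Big\}(x,g(x))\Big]=O(1).$$

**Step 3: Variance.** Let $F(z)=S_\omega(g_z)$, where $g_z=\sum_a\varphi_az_a$. This function is smooth, and its derivatives grow at most polynomially. By Lemma 1,

$$\partial_{a,j}F=\int_{I^d}\varphi_a\,\Gamma_{g_z}^*(\iota_jd\omega)+\int_{\partial I^d}\varphi_a\,\Gamma_{g_z}^*(\iota_j\omega).\tag{7}$$

Neither form contains $dy_j$, so the first has at most $d-1$ factors $dy_i$. By Lemma 2, the second has at most $d-2$ such factors on the boundary. It contributes only for the $O(h^{1-d})$ boundary nodes. By (6) and Minkowski's inequality,

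$$\mathbb E\{\partial_{a,j}F(\hat y)\}^2\lesssim h^{2d}h^{-(d-1)}+\mathbf 1\{a\in\partial I^d\}\,h^{2(d-1)}h^{-(d-2)} .$$

The Gaussian Poincaré inequality now gives

$$\operatorname{Var}F(\hat y)\le\sum_{a,j}\tau_a^2\,\mathbb E\{\partial_{a,j}F(\hat y)\}^2\lesssim h\,(h^{-d}h^{d+1}+h^{1-d}h^d)\lesssim h^2 .$$

**Step 4: Bias.** Since $dy_j$ is absent from (7), a second derivative in $z_{a,j}$ acts only on the coefficients:

$$\partial_{a,j}^2F=\int_{I^d}\varphi_a^2\,\Gamma_{g_z}^*(\partial_{y_j}\iota_jd\omega)+\int_{\partial I^d}\varphi_a^2\,\Gamma_{g_z}^*(\partial_{y_j}\iota_j\omega).$$

By the heat equation, the second bound in (6), and $\sum_a\varphi_a^2\le1$,

$$|\mathbb EF(\hat y)-F(\bar y)|=\frac12\Big|\int_0^1\sum_{a,j}\tau_a^2\,\mathbb E\,\partial_{a,j}^2F(\bar y+\sqrt\theta\,\tau\xi)\,d\theta\Big|\lesssim h .$$

**Step 5: Conclusion.** Steps 1, 3 and 4 show that $\mathbb E|S_\omega(\hat f)-S_\omega(f)|^2\lesssim h^2$. The same holds for $\omega_1$, and $S_{\omega_1}(f)=2^d\operatorname{sgn}(f)$. The sign in (2) is therefore wrong with probability $O(h^2)$. Hence $\mathbb E|\hat T-T_\Phi(f)|^2\lesssim h^2\asymp n^{-2/(d+1)}$. ∎

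*Proof of Remark 8.* Given the design, the rows of $D\hat f(x)-D\bar f(x)$ are independent centered Gaussian vectors with covariance $V=\sum_a\tau_a^2\nabla\varphi_a(x)\nabla\varphi_a(x)^\top$. The identity $e=\sum_a(a-x)\{\nabla\varphi_a(x)\cdot e\}$, valid for every vector $e$, shows that $V\succeq ch^{-1}I_d$. Thus $D\hat f(x)V^{-1/2}$ is a standard Gaussian matrix plus a deterministic $O(h^{1/2})$ term. Its determinant is negative with probability $1/2+o(1)$, uniformly in almost every $x$. ∎

### C.2 Proof of Theorem 6 for $s>1$

**Step 1: The multiscale pieces.** Up to translation and scaling, there are only finitely many projections $\Pi_a$. The kernel $Q_{j,l}(x,z)$ is therefore $O(2^{ld})$, and its $x$-gradient is $O(2^{l(d+1)})$. It vanishes if $|x-z|>C2^{-l}$ or $x_j=\pm1$. By Schur's test, the operators $Q_{j,l}$ and their adjoints are uniformly bounded on $L^2$.

The degree-$m$ Taylor polynomial $t_a$ of $u_j$ at $a$ lies in the range of $\Pi_a$, because $u_j$ vanishes on $\{x_j=\pm1\}$. Writing $\Pi_au_j-u_j=\Pi_a(u_j-t_a)-(u_j-t_a)$ and using $\sum_a\varphi_a=1$, we obtain

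$$\|Q_{j,l}u_j-u_j\|_\infty+2^{-l}\|\nabla(Q_{j,l}u_j-u_j)\|_\infty\lesssim2^{-ls}.$$

So $U_j=\sum_lU_{j,l}$ in the Lipschitz norm, and

$$\|U_{j,l}\|_\infty\lesssim2^{-ls},\qquad\|\nabla U_{j,l}\|_\infty\lesssim2^{-l(s-1)} .\tag{8}$$

The errors $e_{j,l}=\hat U_{j,l}-U_{j,l}$ vanish on $\{x_j=\pm1\}$ and are independent across $j$. By (4) and the kernel bounds,

$$\mathbb E|\nabla e_{j,l}(x)|^2\lesssim\frac{2^{l(d+2)}}n,\qquad\mathbb E\Big(\int e_{j,l}\,G\Big)^2\lesssim\frac{\|G\|_{L^2}^2}n .\tag{9}$$

The second bound also holds for $\sum_{l\le l'}e_{j,l}$, uniformly in $l'$, since the kernels telescope to $Q_{j,l'}$.

**Step 2: Integration by parts.** Suppose that each $v_i$ is Lipschitz and is constant on each of the facets $\{x_i=\pm1\}$. Suppose also that $v_j$ vanishes on $\{x_j=\pm1\}$. Then the form $\chi v_j\bigwedge_{i\ne j}dv_i$ restricts to zero on every facet. Stokes' theorem gives

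$$B(v_1,\dots,v_d)=\int v_jG,\qquad |G|\le|\nabla\chi|\prod_{i\ne j}|\nabla v_i|,\tag{10}$$

where $G$ does not depend on $v_j$.

**Step 3: Error decomposition.** Let $B_J(\mathbf l)$ be the value of $B$ with $e_{j,l_j}$ in the slots $j\in J$ and $U_{j,l_j}$ in the other slots. Then

$$\hat T-T_\Phi(f)=-\sum_{\mathbf l\notin\Lambda}B_\emptyset(\mathbf l)+\sum_{J\neq\emptyset}\sum_{\mathbf l\in\Lambda}B_J(\mathbf l).$$

Put $\mathsf c_J(\mathbf l)=\prod_{j\notin J}2^{-(s-1)l_j}$. Since $s>1$, this is summable over $(l_j)_{j\notin J}$.

Apply (10) in a slot with the largest $l_j$, and use (8). For every nonempty $J$, this gives

$$|B_\emptyset(\mathbf l)|\lesssim\mathsf b_{[d]}(\mathbf l)\le\mathsf b_J(\mathbf l)\,\mathsf c_J(\mathbf l).\tag{11}$$

For $\mathbf l=0$, the bound is immediate without (10).

For $B_J$, apply (10) in a slot $j_0\in J$ with $l_{j_0}=l_J^*$. The function $G$ is independent of block $j_0$. Conditioning on $G$, and using (8), (9) and independence of the blocks, we get

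$$\{\mathbb EB_J(\mathbf l)^2\}^{1/2}\lesssim n^{-|J|/2}2^{(1+d/2)(l_J-l_J^*)}\mathsf c_J(\mathbf l)=\mathsf b_J(\mathbf l)\,\mathsf q_J(\mathbf l)\,\mathsf c_J(\mathbf l).\tag{12}$$

Every $\mathbf l\notin\Lambda$ has $\mathsf q_J(\mathbf l)>1$ for some $J$. We group the omitted terms by such a set $J$.

**Step 4: Singletons.** Let $J=\{j\}$. The condition $\mathsf q_J>1$ means $2^{sl_j}>\sqrt n$. By (11), these omitted terms sum to $O(n^{-1/2})$.

For the random terms, fix $(l_i)_{i\ne j}$. The values of $l_j$ allowed in $\Lambda$ form an initial interval. By (10) and the telescoped form of (9), the sum over this interval has root mean square $O(n^{-1/2}\mathsf c_J)$. Summing over the other indices gives $O(n^{-1/2})$, which is $O(n^{-\rho})$.

**Step 5: Larger sets.** Let $|J|=k\ge2$. By (11), (12) and Minkowski's inequality, it remains to prove

$$\sum_{(l_j)_{j\in J}}\mathsf b_J\min(1,\mathsf q_J)\lesssim n^{-\rho}.\tag{13}$$

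At the cost of a factor $k!$, order the levels as $l_{(1)}\ge\dots\ge l_{(k)}$. Put $l_{(k+1)}=0$ and $t_i=l_{(i)}-l_{(i+1)}\in\mathbb N_0$. Then

$$\mathsf b_J=2^{-\sum_i\alpha_it_i},\qquad\mathsf q_J^2=n^{-k}2^{\sum_i\beta_it_i}.$$

With $\vartheta=\rho/k\in(0,1/4]$, it follows that

$$\mathsf b_J\min(1,\mathsf q_J)=n^{-\rho}\min\big(\mathsf q_J^{-2\vartheta},\mathsf q_J^{1-2\vartheta}\big)\prod_{i=1}^k2^{-(\alpha_i-\vartheta\beta_i)t_i}.$$

The number $\alpha_i-\vartheta\beta_i=\beta_i(r_i/i-\rho/k)$ is positive for $i<k$ and nonnegative for $i=k$. For fixed $t_1,\dots,t_{k-1}$, the sequence $\mathsf q_J$ is geometric in $t_k$ with ratio $2^{\beta_k/2}$. The sum of the displayed minimum over $t_k$ is therefore bounded by a constant. The remaining sums are convergent geometric series. This proves (13), including at the thresholds $s_k$. ∎

### C.3 Unknown Design Density for $s>\max(1,d/2)$

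Partition $I^d$ into equal cubes of side $h_0\asymp n^{-1/(2s)}$. Let $\check u_j$ be the least-squares fit to the $Z_i$ of block $j$ by piecewise polynomials of degree at most $m$. Redefine $\mathcal U_j(G)=\int G\check u_j$.

Since $nh_0^d$ grows like a positive power of $n$, Bernstein's inequality applies to the entries of the Gram matrix in each cube. Outside an event of probability $O(1/n)$, the empirical and Lebesgue $L^2$-norms are equivalent on these piecewise polynomials. Condition on such a design.

The bias of $\check u_j$ in $L^2$ is then $O(h_0^s+1/n)=O(n^{-1/2})$. Its coefficient vector in an $L^2$-orthonormal basis has covariance at most $C/n$ times the identity. Hence (4) holds, the functionals $\mathcal U_j$ are conditionally independent, and Appendix C.2 applies unchanged. ∎
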